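# Statistical Independence of Force and Spectrum in the Adiabatic Response: A Classification of Nondegenerate Local Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The friction exerted by a fast quantum system on a slow coordinate $X$ is commonly calculated from three inputs: a law for the levels of $H(X)$, a law for the matrix elements of $dH/dX$, and independence of the two. It is shown that the third input leaves little freedom for the others. The Hamiltonians may be deterministic or random. They have simple spectrum, and are averaged over many levels and many correlation lengths in $X$. It is assumed that the rescaled matrix elements have bounded fourth moments, that distant levels and $d^2H/dX^2$ are negligible, and that the limiting spacings obey no exact linear relation. If the limiting force matrix is independent of the levels and is not a multiple of the identity, then the levels form a Sine$_\beta$ process (Poisson for $\beta=0$), up to the value of the local density. The force is diagonal for $\beta=0$, orthogonally invariant for $\beta=1$, unitarily invariant for $\beta=2$, and a constant plus a matrix of rank at most one for every other $\beta$. This fixes the time-averaged quantum-classical crossover. If independence and the condition on linear relations are replaced by a bound on level clustering, the time-averaged friction still tends to zero on the scale of the Heisenberg time.

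## 1 Introduction

A slow coordinate $X$ coupled to a fast system with Hamiltonian $H(X)$ feels the fluctuating force $-dH/dX$. If the fast motion is classical and chaotic, this force produces friction [2,3]. If it is quantum mechanical with a discrete spectrum, Berry and Robbins [2] found no friction at the same order. The passage between the two regimes is described by

$$I(t)=\int_0^t dt'\,\Big\langle\sum_{m\ne n}|(dH/dX)_{nm}|^2\cos\frac{t'(E_n-E_m)}{\hbar}\Big\rangle. \tag{1}$$

This quantity depends on the joint statistics of levels and matrix elements. The subject of this paper is which joint statistics are possible.

Auslaender and Fishman [1] evaluated (1) for the Austin–Wilkinson model [4],

$$H(X)=H_1\cos X+H_2\sin X, \tag{2}$$

with independent Gaussian random matrices $H_1,H_2$. There the matrix elements of the force are independent of the levels. They argued that such independence should be a good approximation much more widely. They then combined a weaker form of it with other spacing laws: level repulsion with an arbitrary exponent $\beta$, Poisson, and semi-Poisson. Similar decouplings are used for disordered and many-body systems [5,6].

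The force, however, is what moves the levels, and the levels control how the eigenbasis turns. It is therefore not clear that their laws can be chosen separately. Usually they are the subjects of separate conjectures. For the levels there is the conjecture of Bohigas, Giannoni and Schmit [7]. For the matrix elements there are the variance formula of Feingold and Peres [8] and the stronger postulate of local rotational invariance [9].

It is an old idea that level statistics should follow from the motion of the levels. Dyson [10] obtained the log-gas by adding independent Gaussian perturbations with a prescribed covariance. Pechukas and Yukawa [11] wrote the motion in $X$ as the dynamics of a classical gas, which yields random matrix statistics when a suitable equilibrium ensemble is assumed; see [12]. In these approaches the distribution of the force is an input.

Here that distribution is derived. Theorem 1 concerns any sequence of families with simple spectrum that satisfies a moment bound, a locality condition and a nondegeneracy condition, all stated in Section 2. It classifies the limits in which a nontrivial force is independent of the levels. No symmetry class, variance profile, level repulsion or invariance is assumed. The levels turn out to be Poisson or Sine$_\beta$ [13], up to the local density. Unless the force is diagonal or of rank one, up to a constant, $\beta$ equals 1 or 2 and the force is rotationally invariant. Thus, under these conditions, Wigner–Dyson statistics and local rotational invariance are both consequences of independence.

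Theorem 2 dispenses with independence. Under the moment and locality conditions and a bound on clustering, the time-averaged friction decays on the scale of the Heisenberg time, whatever the level statistics.

In Section 2 the setting is defined and the results are stated. In Section 3 the levels are eliminated, leaving an identity for the force alone. This identity is solved in Section 4. These two sections contain the main new arguments. The levels are identified in Section 5, the friction is treated in Section 6, and the results are discussed in Section 7.

## 2 Parameter dependent models

### 2.1 The local limit

For each $N$ let $H(X)$, $0\le X\le\ell$, be a $C^2$ family of Hermitian matrices, deterministic or random. A self-adjoint operator with compact resolvent, perturbed by a bounded norm-$C^2$ family, is also allowed. The eigenvalues $E_n(X)$ are assumed simple and are labeled in increasing order.

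Choose an energy unit $\Delta$, a force unit $\sigma$, and an interval of labels whose length and distance from the ends of the spectrum tend to infinity. The dependence of these objects on $N$ is suppressed. The brackets $\langle\cdot\rangle$ denote the average over $n$ in this interval, over $X$, and over any randomness.

The eigenvectors are parallel transported in $X$ and given independent uniform phases. Put

$$x_i=\frac{E_{n+i}-E_n}{\Delta},\qquad g_i=x_{i+1}-x_i,\qquad f_{ij}=\frac{H'_{n+i,n+j}-\delta_{ij}E_n'}{\sigma}.$$

The effect of $H''$ and of distant levels on $f_{ij}$ is measured by

$$R^L_{ij}=\frac{\Delta}{\sigma^2}H''_{n+i,n+j}+\sum_{|k|>L}f_{ik}f_{kj}\Big(\frac1{x_i-x_k}+\frac1{x_j-x_k}\Big).$$

The sequence is called *regular* if the following two conditions hold.

**(R1)** $\ell\sigma/\Delta\to\infty$, and $\sup_{i,j}\limsup_N\langle g_i+|f_{ij}|^4\rangle<\infty$.

**(R2)** For all $i,j$,
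$$\lim_{L\to\infty}\limsup_N\Big\langle|R^L_{ij}-\delta_{ij}R^L_{00}|+\sum_{|k|>L}\frac{|f_{0k}|^2}{x_k^2}\Big\rangle=0.$$

To see the meaning of (R2), suppose that $f$ is a Gaussian matrix independent of the levels, as in (2). Conditional means and variances show that the sums contribute $O(L^{-1/2})$, provided $\langle g_i^2\rangle\le C$ and $\langle(x_{i+k}-x_i)^{-4}\rangle\le Ck^{-4}$ for large $|k|$. Poisson levels satisfy these bounds too, so no spectral rigidity is being assumed. In (2) the term with $H''$ contributes $O(1/N)$.

By (R1) the laws of $(g,f)$ are tight in the product topology. A subsequential limit is called a *local limit*, and its expectation is denoted by $\mathsf E$. It is invariant under shifts of the labels, with $f$ taken modulo multiples of the identity. It is also gauge invariant, that is, invariant under conjugation of $f$ by diagonal unitary matrices. The local mean spacing $\bar g=\lim_{|k|\to\infty}x_k/k$ exists by the ergodic theorem.

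A local limit is *nondegenerate* if $\sum_i c_ig_i\neq0$ almost surely (a.s.) for every nonzero, finitely supported real sequence $c$. In particular $g_i>0$ and $\bar g>0$ a.s. This holds whenever finite sets of spacings have joint densities.

We write $v_a=f_{aa}$, $u_{ab}=v_b-v_a$, $p_{ab}=|f_{ab}|^2$ and $x_{ab}=x_b-x_a$.

### 2.2 The results

For $\beta>0$ let $P_\beta$ be the law of the spacings of the Sine$_\beta$ process of unit density, seen from a typical point. Thus $P_1$ and $P_2$ describe the bulk of the Gaussian orthogonal and unitary ensembles. Let $P_0$ be the law of independent exponential spacings of mean one.

**Theorem 1.** *Consider a nondegenerate local limit of a regular sequence. Suppose that $f$ is independent of $g$ and is not a.s. zero. Then $\mathsf Eu_{01}^2>0$. With*

$$\beta=4\,\mathsf Ep_{01}/\mathsf Eu_{01}^2,$$

*the following hold.*

*(i) The sequence $g/\bar g$ has law $P_\beta$ and is independent of $\bar g$. The variance $\mathsf Ep_{ab}$ is the same for all $a\ne b$.*

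*(ii) Modulo multiples of the identity, the force has the following form.*

- *If $\beta=0$, it is diagonal.*
- *If $\beta=1$, there is a gauge in which it is real and every finite block has an orthogonally invariant law.*
- *If $\beta=2$, every finite block has a unitarily invariant law.*
- *Otherwise $f_{ab}=\lambda\xi_a\bar\xi_b$. The $|\xi_a|^2$ are independent Gamma variables of shape $\beta/2$, and $\lambda$ is real and independent of them.*

*(iii) If $\operatorname{Im}f_{01}f_{12}f_{20}\neq0$ with positive probability, then $\beta=2$. If with positive probability this quantity vanishes while $f$ is neither diagonal nor a constant plus a matrix of rank one, then $\beta=1$.*

Nondegeneracy cannot be dropped. The Wannier–Stark ladder $H_{mn}=n\delta_{mn}+X\delta_{|m-n|,1}$ on $\ell^2(\mathbb Z)$ has equally spaced levels and a constant tridiagonal force.

Let $T_H=2\pi\hbar/\Delta$ be the Heisenberg time. The time average of (1) is

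$$\bar I_N(\tau)=\frac1\tau\int_0^\tau\frac{I(\tau'T_H)}{\sigma^2T_H}\,d\tau'=\Big\langle\sum_{j\ne0}p_{0j}\,\frac{\sin^2\pi\tau x_j}{2\pi^2\tau x_j^2}\Big\rangle. \tag{3}$$

By (R1) and (R2) it converges, along the subsequence that defines the local limit, to the same expression with $\mathsf E$ in place of the brackets. Call this limit $\bar I(\tau)$.

**Theorem 2.** *Consider a regular sequence for which $\langle x_M^{-2}\rangle$ is bounded for some integer $M\ge1$. Then in every local limit $\mathsf E[p_{0j}/|x_j|]<\infty$ for all $j\ne0$, with $0/0=0$, and*

$$\lim_{\tau\to\infty}\bar I(\tau)=0,\qquad\int_1^\infty\bar I(\tau)\,\frac{d\tau}\tau<\infty.$$

Poisson levels satisfy the clustering condition with $M=3$.

### 2.3 Level dynamics

A dot denotes the derivative with respect to $X\sigma/\Delta$. Let $e_{ab}$ be the matrix units, and define vector fields by

$$\mathcal D_{ab}f=[f,\;f_{ab}e_{ab}-f_{ba}e_{ba}].$$

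First order perturbation theory gives the equations of [11]:

$$\dot x_{ab}=u_{ab},\qquad\dot f=\sum_{-L\le a<b\le L}\frac{\mathcal D_{ab}f}{x_{ab}}+R^L. \tag{4}$$

The second holds on the block $[-L,L]$, modulo the identity. For distinct $a,b,c$,

$$\begin{gathered}\mathcal D_{ab}v_b=-\mathcal D_{ab}v_a=2p_{ab},\qquad\mathcal D_{ab}f_{ab}=-u_{ab}f_{ab},\\ \mathcal D_{ab}f_{ac}=-f_{ab}f_{bc},\qquad\mathcal D_{ab}f_{bc}=f_{ba}f_{ac}.\end{gathered} \tag{5}$$

Entries involving neither $a$ nor $b$ do not move. Write $f_{ab}f_{bc}f_{ca}=T+iJ$, or $T_{abc}+iJ_{abc}$ when the labels matter. Then

$$\mathcal D_{ab}p_{ac}=-2T,\qquad\mathcal D_{ab}T=-u_{ab}T+p_{ab}(p_{ac}-p_{bc}),\qquad\mathcal D_{ab}J=-u_{ab}J. \tag{6}$$

An *observable* is a real $C^1$ function $G$, with bounded gradient, of a finite block $(f_{ab})_{a,b\in\Lambda}$ taken modulo the identity. A pair $a<b$ is *active* if it meets $\Lambda$. There is one exception: if $0,1\in\Lambda$ and $G$ is invariant under conjugation by $U(2)$ on these two labels, the pair $(0,1)$ is not active. Thus $\mathcal D_{ab}G=0$ for inactive pairs.

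Let $g_*$ be the smallest of the finitely many $g_i$ for which $(i,i+1)$ is active. When all spacings are nonnegative, $x_{ab}\ge g_*$ for every active pair. A *test function* is a bounded $C^1$ function $\Phi$ of finitely many $g_i$, with bounded gradient, that vanishes when $g_*$ is below some positive number. For a sequence $\gamma$ put $\gamma_{ab}=\gamma_b-\gamma_a$ and $\partial_\gamma=\sum_i\gamma_{i,i+1}\,\partial/\partial g_i$.

**Lemma 1.** *In a local limit with $g_0>0$ a.s., let $\dot G^L=\sum_{-L\le a<b\le L}\mathcal D_{ab}G/x_{ab}$. Then $\mathsf E|\dot G^L-\dot G^{L'}|\to0$ as $L,L'\to\infty$, and*

$$\mathsf E[G\,\partial_v\Phi]+\lim_{L\to\infty}\mathsf E[\Phi\,\dot G^L]=0.$$

*Proof.* First let $G$ be bounded. By (4), the derivative of $\Phi G$ is

$$G\,\partial_v\Phi+\Phi\,\dot G^L+\Phi\,\nabla G\cdot R^L.$$

Its average is $O(\Delta/\ell\sigma)$, since it is a total derivative. The first two terms are continuous functions of finitely many variables and grow at most quadratically in $f$. Their averages converge by (R1). The last term is controlled by (R2), and so is $\dot G^L-\dot G^{L'}=\nabla G\cdot(R^{L'}-R^L)$. The latter bound passes to the limit by Fatou's lemma.

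The limiting error bounds depend on $G$ only through $\Lambda$ and $\|\nabla G\|_\infty$. Unbounded $G$ is therefore handled by truncating its values. ∎

## 3 The consequences of independence

The hypotheses of Theorem 1 are assumed in Sections 3–5. For an observable $G$ put

$$\gamma_a=\mathsf E[v_aG],\qquad\kappa_{ab}=\mathsf E[\mathcal D_{ab}G].$$

These numbers are bounded uniformly in $a,b$, by (R1). Averaging over $f$ in Lemma 1 gives

$$\mathsf E[\partial_\gamma\Phi+\Phi\,\mathcal B_G]=0,\qquad\mathcal B_G=\lim_{L\to\infty}\sum_{-L\le a<b\le L}\frac{\kappa_{ab}}{x_{ab}}. \tag{7}$$

The limit exists a.s. along a subsequence. Every observable thus gives a first order equation for the law of the levels. We shall use the compatibility of these equations.

### 3.1 Conditional densities

Take observables $G_1,\dots,G_m$ whose sequences $\gamma^1,\dots,\gamma^m$ are linearly independent modulo constants. Call a pair active if it is active for one of them. The *slice* through $g$ consists of the spacing sequences of $x+\sum_rt_r\gamma^r$, with $t\in\mathbb R^m$. Let $\Omega$ be the open convex part of the slice where $g_*>0$.

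**Lemma 2.** *For almost every $g$, the set $\Omega$ lies in the support of the law of $g$. On $\Omega$ the conditional law on the slice has a smooth positive density $\psi$, with $\partial_{t_r}\log\psi=\mathcal B_{G_r}$. The series (7) may be differentiated term by term in $t$.*

*Proof.* Write $g=\pi g+\sum_rt_r(g)(\gamma^r_{i,i+1})_i$, where the $t_r$ are linear functions of finitely many spacings and $\pi g$ labels the slice. Each coordinate of $\pi g$ involves finitely many spacings. We may therefore multiply $\Phi$ in (7) by cylinder functions of $\pi g$. Using a countable dense family of $\Phi$, we find that almost every conditional law $\mu$ satisfies $\partial_{t_r}\mu=\mathcal B_{G_r}\mu$ on $\Omega$, in the sense of distributions.

Let $O\subset\Omega$ be the set where $x_{ab}>0$ for all active pairs. It is convex and contains $g$. It is open because $x_k\sim\bar gk$ and the $\gamma^r$ are bounded. For the same reason, the difference of the series (7) at two points of $O$ converges absolutely and locally uniformly, with all its derivatives.

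Hence $\mathcal B_{G_r}$ is smooth on $O$. So is $\mu$, since the equations gain one derivative at each step. Almost surely $\mu(O)>0$, and uniqueness for linear equations along segments makes the density positive throughout $O$.

The closure of $O$ therefore lies in the support, where all spacings are nonnegative. There $x_{ab}\ge g_*$ for active pairs, so $O$ is relatively closed in $\Omega$. Thus $O=\Omega$. ∎

### 3.2 An identity for the force alone

**Proposition 1.**

*(a) $\mathsf Eu_{01}^2>0$.*

*(b) If $\mathsf Eu_{ab}^2>0$, then every observable satisfies*
$$\mathsf E[\mathcal D_{ab}G]=\beta_{ab}\,\mathsf E[u_{ab}G],\qquad\beta_{ab}=4\,\mathsf Ep_{ab}/\mathsf Eu_{ab}^2. \tag{8}$$

*(c) If $G$ is invariant under $U(2)$ on the labels $0,1$, then $\mathsf E[u_{01}G]=0$.*

*Proof.* (a) Otherwise $v=0$ a.s., and (7) gives $\mathcal B_G=0$ for $G=u_{i,i+1}$. This reads

$$\sum_{j\ne i}c_{ij}(g_j-g_i)=0,\qquad c_{ij}=c_{ji}=\frac{\mathsf Ep_{ij}}{x_{ij}\,x_{i+1,j+1}}\ge0.$$

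Multiply by $\arctan g_i$ and sum over $1\le i\le k$. One obtains

$$\sum_{1\le i<j\le k}c_{ij}(g_j-g_i)(\arctan g_j-\arctan g_i)\le\frac\pi2\sum_{i\in[1,k],\,j\notin[1,k]}c_{ij}(g_i+g_j).$$

For $j\le0<i$ we have $c_{ij}\le C(i-j)^{-2}$ with a finite random $C$. Hence $\sum_{j\le0}c_{ij}(g_i+g_j)\to0$ a.s. as $i\to\infty$. The other end is treated in the same way, by stationarity, so the right side is $o(k)$ in probability.

By the ergodic theorem every term on the left vanishes. Since $g_i\ne g_j$ a.s., all $\mathsf Ep_{ij}$ vanish. Thus $f=0$, contrary to the hypothesis.

(b) Let $a<b$ and $G'=u_{ab}$, with coefficients $\gamma',\kappa'$. Then $\gamma'_{ab}=\mathsf Eu_{ab}^2$ and $\kappa'_{ab}=4\mathsf Ep_{ab}$. For almost every $g$,

$$\partial_{\gamma'}\mathcal B_G=\partial_\gamma\mathcal B_{G'}$$

at $x+t\gamma'$ for small $t$. If $\gamma,\gamma'$ are independent modulo constants, this is the equality of the mixed derivatives of $\log\psi$. If $\gamma=\lambda\gamma'$ modulo constants, then (7) gives $\mathcal B_G=\lambda\mathcal B_{G'}$ a.s., and Lemma 2 extends this equality along the line.

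Written out, the relation is

$$\sum_{i<j}\frac{\kappa_{ij}\gamma'_{ij}-\kappa'_{ij}\gamma_{ij}}{(x_{ij}+t\gamma'_{ij})^2}=0.$$

Only pairs meeting a fixed finite set contribute, so the sum is meromorphic in $t\in\mathbb C$. It therefore vanishes identically.

Another term can have a pole at $t=-x_{ab}/\gamma'_{ab}$ only if $\gamma'_{ab}x_{ij}=\gamma'_{ij}x_{ab}$. These are countably many nontrivial linear relations, and nondegeneracy excludes them. Hence $\kappa_{ab}\gamma'_{ab}=\kappa'_{ab}\gamma_{ab}$, which is (8).

(c) Let $\gamma'$ belong to $u_{01}$. The Cauchy–Schwarz inequality and stationarity give $|\gamma'_{i,i+1}|\le\gamma'_{01}$. A stationary sequence without ties has local minima, so $g_0<\min(g_{-1},g_1)$ with positive probability.

From such a point move in the direction $-\gamma'$ until $g_0=0$. Before the endpoint, the segment stays in $\Omega$. By Lemma 2 the endpoint lies in the support. By nondegeneracy no other spacing vanishes there. Consequently, with positive probability, $g_0$ is as small as we please compared with any fixed finite set of other spacings.

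Now suppose that $\gamma_{01}\ne0$ for the invariant observable $G$. Since $(0,1)$ is not active for $G$, its set $\Omega$ contains, with positive probability, points with $g_0<0$. This contradicts Lemma 2. ∎

### 3.3 The variances

Two elementary facts will be used repeatedly. Say that a smooth vector field $V$, on an open set of finite blocks, has the smooth *weight* $w$ if $\mathsf E[VG]=\mathsf E[wG]$ for all smooth $G$ compactly supported there.

**Lemma 3.** *Let $V,V'$ have weights $w,w'$, and let $\phi,h$ be smooth.*

*(a) The field $\phi V$ has weight $\phi w-V\phi$, and $[V,V']$ has weight $Vw'-V'w$.*

*(b) $Vh=0$ a.s. on $\{h=0\}$.*

*Proof.* Part (a) follows from the product rule. For (b), take a smooth compactly supported $\theta$ with $\theta'(0)=1$. Apply the definition to $\epsilon\,\theta(h/\epsilon)G$ and let $\epsilon\to0$. This gives $\mathsf E[G\,Vh\,1_{h=0}]=0$. ∎

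**Proposition 2.** *Let $\alpha=\frac12\mathsf Eu_{01}^2$, and let $e_a$ be the unit sequence at $a$. For all $a\neq b$, the sequence $\gamma$ belonging to $u_{ab}$ is $\alpha(e_b-e_a)$ modulo constants. Moreover $\mathsf Ep_{ab}=\alpha\beta/2$, and*

$$\mathsf E[\mathcal D_{ab}G]=\beta\,\mathsf E[u_{ab}G]. \tag{9}$$

*Proof.* Apply Proposition 1(c) to $v_j-(v_0+v_1)/2$ for $j\ne0,1$. This gives the first claim for $u_{01}$, and summing shifts gives it for $u_{ab}$. So $\mathsf Eu_{ab}^2=2\alpha$, and (8) holds for every pair. It remains to show that $\beta_{ab}=\beta$. By shift invariance and induction, it suffices to deduce $\beta_{0c}=\beta$ from $\beta_{1c}=\beta$, for $c\ge2$.

Let $\omega\ge0$ be a smooth compactly supported function of the squared norm of the traceless part of the block $\{0,1,c\}$. It is annihilated by the three fields $\mathcal D$ of this block.

*The case $\beta=0$.* Let $z=(f_{0c},f_{1c})^T$, and let $f^\circ$ be the traceless part of the block $\{0,1\}$. The observable $\omega z^*f^\circ z$ is $U(2)$ invariant. Since $f_{01}=f_{1c}=0$, it equals $-\omega u_{01}p_{0c}/2$ a.s. Proposition 1(c) gives $u_{01}p_{0c}=0$ a.s. On $\{u_{01}=0\}$, Lemma 3(b) gives $2p_{0c}=\mathcal D_{0c}u_{01}=0$. Thus $\beta_{0c}=0$.

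*The case $\beta>0$.* Rename the three labels $1,2,3$, so that $\beta_{12}=\beta_{23}=\beta$. Normalize $v_1+v_2+v_3=0$, and write $\mathsf E_\omega$ for expectation with the factor $\omega$.

Apply (8) for the pair $(1,2)$ to $\omega$ times $v_3^3$, $p_{12}v_3$ and $u_{12}^2v_3$. One finds in turn

$$\mathsf E_\omega[u_{12}v_3^3]=0,\qquad\mathsf E_\omega[u_{12}p_{12}v_3]=0,\qquad\mathsf E_\omega[u_{12}^3v_3]=0.$$

The fourth moments of $v$ are thus symmetric under $1\leftrightarrow2$, and likewise under $2\leftrightarrow3$.

On the plane $\sum v_a=0$ the symmetric quartic forms are the multiples of $|v|^4$. Hence $\mathsf E_\omega h(v)=K\,\mathbb Eh(\zeta)$ for every quartic form $h$, where $\zeta$ is a standard Gaussian vector in the plane. Choose $\omega$ so that $K>0$.

Every quadratic form $q$ can be written as $(\partial_b-\partial_a)h$ with $h$ cubic. Applying (8) to $\omega h$ and integrating by parts in $\zeta$ gives

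$$\mathsf E_\omega[p_{ab}\,q(v)]=\tfrac12K\beta_{ab}\,\mathbb Eq(\zeta).$$

Now let $(a,b,c)$ be any ordering of $(1,2,3)$. Apply (8) for the pair $(a,b)$, first to $\omega p_{ac}v_c$ and then to $\omega p_{ac}v_b$. By (5) and (6),

$$\mathsf E_\omega[Tv_c]=0,\qquad\mathsf E_\omega[p_{ab}p_{ac}]=\tfrac14K\beta_{ab}\beta_{ac}.$$

Finally, (8) applied to $\omega T$ gives

$$\mathsf E_\omega[p_{12}(p_{13}-p_{23})]=(\beta+1)\,\mathsf E_\omega[u_{12}T]=0.$$

Therefore $\beta_{13}=\beta_{23}$. ∎

In particular, $f$ is diagonal when $\beta=0$.

## 4 The distribution of the force

In this section $\beta>0$. Parts (ii) and (iii) of Theorem 1 will follow from (9) and gauge invariance.

### 4.1 Real and complex forces

Apply (9) for the pair $(a,c)$ to $G\,\theta(p_{ac}/\epsilon)$, with $G,\theta$ compactly supported and $\theta(0)=1$. Letting $\epsilon\to0$ shows that $u_{ac}=0$ a.s. on $\{f_{ac}=0\}$. On that event Lemma 3(b) gives $2p_{ab}=\mathcal D_{ab}u_{ac}=0$ for every other $b$. Repeating the argument, we find that a.s. either $f=0$ or all off-diagonal entries are nonzero.

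For distinct $a,b,c,d$, equations (5) give

$$\mathcal D_{cd}^2J_{abc}=-u_{cd}\,\mathcal D_{cd}J_{abc}+2p_{cd}(J_{abd}-J_{abc}).$$

Using Lemma 3(b) twice, $J_{abc}=0$ implies $J_{abd}=0$ a.s. A nonzero $f$ is therefore a.s. either of *complex type*, with all $J\ne0$, or of *real type*, with all $J=0$.

Equation (9) says that the flow of $\mathcal D_{ab}$ changes the law by an explicit gauge invariant factor. This flow preserves the conditions $f_{ab}=0$ and $J_{abc}=0$. Hence (9) holds for each type separately.

### 4.2 Complex type

Suppose that this type has positive probability, and condition on it. Let $\tilde{\mathcal D}_{ab}f=[f,\,i(f_{ab}e_{ab}+f_{ba}e_{ba})]$.

For fields of the form $V_Af=[f,A(f)]$ one has $[V_A,V_B]=V_C$, with $C=[A,B]+V_AB-V_BA$. For $\mathcal D_{12}$ and $\mathcal D_{23}$, the entries of $C$ above the diagonal are $C_{12}=f_{13}f_{32}$, $C_{23}=f_{21}f_{13}$ and $C_{13}=f_{12}f_{23}$. Thus

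$$[\mathcal D_{12},\mathcal D_{23}]=T\Big(\frac{\mathcal D_{12}}{p_{12}}+\frac{\mathcal D_{23}}{p_{23}}+\frac{\mathcal D_{13}}{p_{13}}\Big)-J\Big(\frac{\tilde{\mathcal D}_{12}}{p_{12}}+\frac{\tilde{\mathcal D}_{23}}{p_{23}}-\frac{\tilde{\mathcal D}_{13}}{p_{13}}\Big).$$

Where $J\ne0$, this relation and its cyclic permutations can be solved for the three fields $\tilde{\mathcal D}$. Every generator of $U(3)$ is then a smooth combination of the fields $\mathcal D$, their brackets and the gauge generators.

Let $Q$ be the law of a finite block containing the labels $1,\dots,5$. By (6) and (9), the three fields $\mathcal D_{ab}$ of the triple have weights $2u_{ab}$ for the measure $|J|^{2-\beta}Q$. They have the same weights for Lebesgue measure, because $\operatorname{div}\mathcal D_{ab}=-2u_{ab}$. The gauge generators have weight zero for both measures. By Lemma 3(a), every generator of $U(3)$ has the same weight for both, namely zero. Therefore, for any triple,

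$$|J_{abc}|^{2-\beta}Q\ \text{ is locally invariant under }U(3)\text{ on }\{J_{abc}\ne0\}. \tag{10}$$

Let $F$ be the block $\{1,2\}$, let $z_c=(f_{1c},f_{2c})^T$, and put

$$Y_c=\frac1{2i}[F,z_cz_c^*].$$

This traceless Hermitian matrix transforms by conjugation under $U(2)$ on the labels $1,2$. Its first diagonal entry is $J_{12c}$.

*The matrices $Y_3,Y_4$ are a.s. linearly independent over $\mathbb R$.* Let $h$ be their Gram determinant. By (10), all generators of $U(5)$ have weights on the set where every $J$ is nonzero. By Lemma 3(b), all iterated $U(5)$ derivatives of $h$ vanish a.s. on $\{h=0\}$. By analyticity, $h$ then vanishes on the whole conjugacy class of the $5\times5$ block. It suffices to find one basis in which $h\ne0$.

Let $y_1,\dots,y_5$ be orthonormal eigenvectors of this block, with eigenvalues $\lambda_1\le\dots\le\lambda_5$. The block is not a constant plus a matrix of rank one, since $J\ne0$. Hence $\lambda_1<\lambda_4$ and $\lambda_2<\lambda_5$.

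Choose unit vectors $\phi_1\in\operatorname{span}(y_1,y_4)$ and $\phi_2\in\operatorname{span}(y_2,y_5)$ that are not eigenvectors and have different expectation values. Let $\psi_r$ be the normalized component of $f\phi_r$ orthogonal to $\phi_r$. Take

$$\phi_3\propto\psi_1+\psi_2+y_3,\qquad\phi_4\propto\psi_1+i\psi_2-(1+i)y_3,$$

and complete the orthonormal basis. Now $F$ is diagonal with distinct entries. Also $f_{13}f_{32}$ is real and nonzero, while $f_{14}f_{42}$ is imaginary and nonzero. Thus $h\ne0$, as required.

Condition $Q$ on a $U(2)$ orbit. Modulo gauge, the orbit is parametrized by a sphere, on which $J_{123}$ and $J_{124}$ are independent linear functions. By (10), the conditional density is a constant times $|J_{123}|^{\beta-2}$ on each hemisphere $\pm J_{123}>0$. The same holds for $J_{124}$.

On some quadrant the density is positive, so $|J_{123}/J_{124}|^{\beta-2}$ is constant there. This forces $\beta=2$. The four hemisphere constants then agree, and the conditional law is uniform. The pair $1,2$ was arbitrary, so $Q$ is unitarily invariant.

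### 4.3 Real type

Now condition on the real type. Choose the gauge in which $f_{0b}>0$ for all $b\ne0$. Then $f$ is real. Multiply the basis vectors by independent uniform signs. Equation (9) still holds, because the flows commute with gauge transformations and preserve real matrices.

The field $\partial_{ab}=\mathcal D_{ab}/f_{ab}$ generates rotations in the plane $a,b$. By Lemma 3(a), its weight on $\{f_{ab}\ne0\}$ is

$$(\beta-1)\,u_{ab}/f_{ab}. \tag{11}$$

For a pair $a,b$ define $F$ and $z_c$ as above, and put

$$h=\det(z_c,Fz_c)=f_{ab}\,\rho_{ab},\qquad\rho_{ab}=\frac{Tu_{ab}}{p_{ab}}+p_{ac}-p_{bc}.$$

If $h=0$, then $z_c$ is an eigenvector of $F$. Call its eigenvalue $\lambda$ and the other one $\lambda'$; they differ because $f_{ab}\ne0$. At such a point $\partial_{cd}h=(\lambda-\lambda')\det(z_c,z_d)$. By Lemma 3(b), almost surely,

$$\text{if }z_c\text{ is an eigenvector of }F,\text{ then every }z_d\text{ is parallel to }z_c. \tag{12}$$

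*The case $\beta\ne1$.* Compare the weights on the two sides of $[\partial_{12},\partial_{23}]=\partial_{13}$. After multiplication by $f_{12}f_{23}/(1-\beta)$ this gives, a.s.,

$$\rho_{12}+\rho_{23}-\rho_{31}=0.$$

Together with its cyclic permutations, this shows that all $\rho_{ab}$ vanish.

By (12), rows $a$ and $b$ of $f-\lambda'$ are proportional. In particular $\lambda'=f_{aa}-f_{ab}f_{ac}/f_{bc}$. This expression is symmetric in $b,c$, so $\lambda'$ is the same for all pairs. Thus $f-\lambda'$ has rank one.

Write its diagonal as $\pm w_a$ with $w_a>0$. Then $\mathcal D_{ab}=\pm2w_aw_b(\partial_{w_b}-\partial_{w_a})$. Equation (9) says that, given the sign and the sum, any $n$ of these weights have a density proportional to $\prod w_a^{\beta/2-1}$ on the simplex. Letting $n\to\infty$ gives independent Gamma weights, up to an independent common factor. For $\beta=2$, restoring the uniform phases gives a complex Gaussian vector $\xi$, so this part of the law is also unitarily invariant.

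*The case $\beta=1$.* Condition a finite block on a circle of rotations in the plane $a,b$. By (11) the conditional density is constant on the arcs between the points where $f_{ab}=0$. These points carry no mass. At such a point there are two possibilities.

- Some $f_{ac}f_{bc}$ is nonzero. Then $\partial_{ab}=[\partial_{ac},\partial_{cb}]$ has weight zero nearby, so the density has no jump.
- Every $z_c$ is an eigenvector of the diagonal matrix $F$. By (12), one of the rows $a,b$ vanishes off the diagonal. Changing the sign of that basis vector preserves the law, fixes the point and reverses the circle. Again there is no jump.

The law is therefore orthogonally invariant. This completes the proof of (ii) and (iii).

## 5 The distribution of the levels

By Proposition 2, equation (7) for $G=u_{j,j+1}$ reads $\mathsf E[\partial_j\Phi+\beta\Phi\mathcal B_j]=0$, where

$$\partial_j=\frac\partial{\partial x_{j+1}}-\frac\partial{\partial x_j},\qquad\mathcal B_j=\frac2{g_j}-\sum_{r\ne j,j+1}\frac{g_j}{(x_r-x_j)(x_r-x_{j+1})}.$$

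Use Lemma 2 with $j=1,\dots,k-1$, and measure positions from the mean of $x_1,\dots,x_k$. Given all the other levels, these $k$ levels have a density proportional to

$$\prod_{1\le a<b\le k}x_{ab}^\beta\prod_{r\notin[1,k]}\prod_{a=1}^k\Big(1-\frac{x_a}{x_r}\Big)^\beta \tag{13}$$

on the set $x_0<x_1<\dots<x_{k+1}$, $\sum_{a=1}^kx_a=0$. The product over $r$ converges because of the last constraint.

This is a weak form of the Dobrushin–Lanford–Ruelle equations of the log-gas. Uniqueness for those equations has been proved under finite energy by Assiotis [15], and in a class of good solutions by Chabredier and Leblé [16]. Bourgade and Huang [17] characterized Sine$_\beta$ by loop equations. No energy bound is available here, and (13) also fixes the center of mass, so a direct proof is given. It uses the coupling method of Liggett [18] and the monotonicity of the spacings in Dyson's motion, which was exploited by Tsai [19].

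**Proposition 3.** *Let a stationary sequence of positive integrable spacings satisfy (13) for every $k$. Then $g/\bar g$ has law $P_\beta$ and is independent of $\bar g$.*

The number $\bar g$ is determined by the exterior levels. Conditioning it to lie in a Borel set and dividing by it preserves (13). We may therefore assume $\bar g=1$ a.s.

### 5.1 The case $\beta>0$

The law $P_\beta$ also has these properties. By [14, Theorem 1.1], given the points $y$ of Sine$_\beta$ outside a bounded interval, the points inside have a density proportional to

$$\prod_{a<b}|x_{ab}|^\beta\prod_a\lim_{R\to\infty}\prod_{|y|\le R}|1-x_a/y|^\beta.$$

An expectation under $P_\beta$ is the expected sum over the blocks of $k$ consecutive points whose mean lies in $[0,1]$. After restricting to bounded $x_{k+1}-x_0$, the displayed density gives (13). Also $\bar g=1$, since the number variance grows at most linearly [21].

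It thus suffices to show that two stationary laws $P,P'$, both satisfying (13) with $\bar g=1$, coincide.

*Step 1: the exterior is a small error.* Put $\delta=k^{-1/2}$. Let $\chi$ be smooth and increase from $0$ on $[0,\delta]$ to $1$ on $[2\delta,\infty)$, with $\chi'\le2/\delta$. Let $\eta$ be $\chi(g_0)\chi(g_k)$ times the indicator of the exterior event

$$x_{k+1}-x_0\le2k,\qquad\min(x_{k+1+r}-x_{k+1},\;x_0-x_{-r})\ge\delta r\quad\text{for all }r\ge1.$$

By stationarity and the ergodic theorem, $\mathsf E\eta\to1$.

Let $B_j$ be $\mathcal B_j$ with the sum restricted to $1\le r\le k$. The omitted terms have one sign and telescope in $j$. Where $\eta\ne0$,

$$\sum_{j=1}^{k-1}|\mathcal B_j-B_j|\le2\sum_{r\ge1}\Big(\frac1{\delta r}-\frac1{\delta r+2k}\Big)=O(\sqrt k\log k).$$

Let $\mu$ be the law of $(g_1,\dots,g_{k-1})$ under $\eta P/\mathsf E\eta$. The density (13) vanishes on the boundary and has an integrable gradient, so we may integrate $\partial_j(\eta\Phi)$ by parts in it.

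Taking $\Phi=1$ bounds the conditional expectation of $\eta B_j$ by a constant depending only on $k$ and $\beta$. Since

$$\sum_jj(k-j)B_j=\sum_{1\le a<b\le k}\frac{2(b-a)}{x_{ab}},$$

every $1/g_j$ is $\mu$-integrable. For $\Phi\in C_c^1(\mathbb R^{k-1})$ we then obtain

$$\int\big[\beta^{-1}\partial_j\Phi+(B_j+\varepsilon_j)\Phi\big]\,d\mu=0,\qquad\sum_j\|\varepsilon_j\|_{L^1(\mu)}=O(\sqrt k\log k). \tag{14}$$

Here $\varepsilon_j$ is the conditional expectation, under the tilted law, of $\mathcal B_j-B_j+\beta^{-1}\partial_j\eta/\eta$ given the interior spacings. Only $j=1$ and $j=k-1$ have $\partial_j\eta\ne0$.

*Step 2: a coupling.* Replace $\Phi$ by $\partial\Phi/\partial g_j$ in (14) and sum over $j$. This shows that $\mu$ is a stationary solution of a Fokker–Planck equation with constant diffusion matrix and integrable drift $B+\varepsilon$.

The superposition principle [20, Theorem 2.5] states that a narrowly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the family of marginals of a solution of the martingale problem. Hence there is a process with law $\mu$ at every time $0\le t\le k$, satisfying

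$$g(t)=g(0)+\int_0^t(B+\varepsilon)(g(s))\,ds+W(t).$$

The law of the Brownian motion $W$ depends only on $k$ and $\beta$. Construct $g'(t)$ from $P'$ in the same way, and join the two probability spaces so that the Brownian paths agree. Then $w=g-g'$ is absolutely continuous.

Write $B_j(g)-B_j(g')=\sum_lm_{jl}w_l$, where $m_{jl}$ is the average of $\partial B_j/\partial g_l$ over the segment from $g'$ to $g$. For $l\ne j$ this derivative is nonnegative. For $l>j$ it is at least

$$(x_{l+1}-x_{j+1})^{-2}-(x_{l+1}-x_j)^{-2}>0. \tag{15}$$

Moreover $\sum_jB_j=\sum_{a<k}1/x_{ak}+\sum_{b>1}1/x_{1b}$ decreases in every spacing. Hence $\sum_jm_{jl}\le0$. Consequently, for almost every $t$,

$$\frac d{dt}\sum_j|w_j|\le-2\sum_{j<l}m_{jl}|w_l|\,1_{w_jw_l<0}+\sum_j(|\varepsilon_j|+|\varepsilon_j'|).$$

Average over $0\le t\le k$ and use $\sum_j|w_j(0)|\le4k$. This gives a coupling of $\mu$ and $\mu'$ in which the sum over $j<l$ has expectation $o(k)$.

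*Step 3: the limit.* Shift this coupling by a uniformly chosen label, and let $k\to\infty$ along a subsequence. The limit is a stationary coupling of $P$ and $P'$. By (15) and lower semicontinuity, $w_jw_l\ge0$ a.s. for all $j,l$.

Thus $w$ has one sign. Its averages tend to zero, because both sequences have mean spacing one. The ergodic theorem gives $\mathsf E|w_0|=0$, and so $P=P'$.

### 5.2 The case $\beta=0$

Now (13) is uniform. In terms of spacings, its directions are the finitely supported $h$ with $\sum h_i=\sum ih_i=0$. For such $h$ we have $\mathsf E\sum_ih_i\,\partial\Psi/\partial g_i=0$, provided $\Psi$ vanishes near $g_i=0$ whenever $h_i\ne0$.

Let $\Phi$ be smooth and compactly supported in finitely many positive spacings, including $g_0,g_1$. Choose $r$ beyond these labels and take

$$h=e_1-e_0-\frac{e_{r+k}-e_r}k,\qquad\Psi=\Phi\,\chi(g_r)\chi(g_{r+k}),$$

with $\chi$ as above. Letting $k\to\infty$ gives $\mathsf E[\partial\Phi/\partial g_1-\partial\Phi/\partial g_0]=0$.

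By stationarity, any $n$ consecutive spacings are uniform on the simplex given their sum. This sum divided by $n$ tends to one. Hence the spacings are independent and exponential. This proves Proposition 3 and completes the proof of Theorem 1. ∎

## 6 The long time behavior of the friction

### 6.1 With independence

Let $\bar I_\beta$ be the right side of (3) for levels with law $P_\beta$ and $p_{0j}=1$. Under the hypotheses of Theorem 1, part (i) and independence give

$$\bar I(\tau)=\mathsf Ep_{01}\;\mathsf E\big[\bar g^{-1}\bar I_\beta(\bar g\tau)\big].$$

When $\bar g=1$ and $\mathsf Ep_{01}=1$, the cases $\beta=1,2$ are the time averages of the crossover functions computed in [1] for the model (2). For $\beta=2$ the function being averaged is $\frac12(1-\tau)^2$ up to the Heisenberg time and zero afterwards. For $\beta=0$ the friction vanishes in these units.

### 6.2 Without independence

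Theorem 2 follows from a virial argument. Neighboring levels compress a block of levels, while the acceleration of its width averages to zero.

Work at finite $N$. For $0\le a\le M$, let $y_a$ be $x_a$ minus the mean of $x_0,\dots,x_M$, and put $D=(\sum y_a^2)^{1/2}$. Then

$$\min(y_M,-y_0)\ge\frac{x_M}{M+1},\qquad y_M\le D\le\sqrt{M+1}\,x_M.$$

For $L>M$, equations (4) give

$$\ddot D\le\frac{\sum_av_a^2+2\sum_{a<b}p_{ab}}D+\sum_a\frac{y_a}D\Big(\sum_{r\in[-L,L]\setminus[0,M]}\frac{2p_{ar}}{x_a-x_r}+R^L_{aa}-R^L_{00}\Big),$$

where $a,b$ run over $[0,M]$.

Consider $r>M$. If $y_a\ge0$, the corresponding term is nonpositive. For $a=M$ it is at most $-c\,p_{Mr}/x_{Mr}$, with $c>0$ depending on $M$. If $y_a<0$, then $x_{ar}\ge y_M$, and the term is at most $Cp_{ar}/x_M$. The case $r<0$ is symmetric. Therefore

$$\ddot D+c\sum_{M<r\le L}\frac{p_{Mr}}{x_{Mr}}\le\frac C{x_M}\sum_{|i|,|j|\le L}|f_{ij}|^2+\sum_a|R^L_{aa}-R^L_{00}|. \tag{16}$$

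For large fixed $L$ the average of the right side stays bounded as $N\to\infty$. This follows from (R1), (R2), the clustering condition and the Cauchy–Schwarz inequality.

Multiply (16) by $(1+\dot D^2/K^2)^{-1}$. The term with $\ddot D$ becomes the derivative of a bounded function, so its average tends to zero. Use $\dot D^2\le\sum_av_a^2$, replace $x_{Mr}$ by $x_{Mr}+\epsilon$, and pass to the local limit. Then let $K\to\infty$ and $\epsilon\to0$. Monotone convergence gives $\mathsf E[p_{Mr}/x_{Mr}]<\infty$. By stationarity, $\mathsf E[p_{0j}/|x_j|]<\infty$ for every $j\ne0$.

For $x\ne0$, the kernel $\sin^2(\pi\tau x)/(2\pi^2\tau x^2)$ is at most $1/(2\pi|x|)$ and tends to zero as $\tau\to\infty$. Its integral against $d\tau/\tau$ over $(0,\infty)$ is $1/(4|x|)$. This proves both remaining claims for the terms $|j|\le L$ of $\bar I$. By (R2), the other terms contribute $O(1/\tau)$. ∎

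## 7 Summary and Discussion

Independence of the force and the levels was examined as a hypothesis on the local limit of a parameter dependent Hamiltonian. For regular sequences with a nondegenerate limit and a nontrivial force, it implies a constant variance profile and Poisson or Sine$_\beta$ levels, up to the local density. It also implies one of the four forms of the force in Theorem 1. The reason is that every function of the force yields a differential equation for the same law of the levels. These equations are compatible only if the force satisfies (9).

This sorts the spacing laws considered in [1]. Under the hypotheses of Theorem 1, the orthogonal and unitary crossover functions are the only possibilities once diagonal and rank one forces are excluded. Other positive values of $\beta$ require a force of rank one. Its Gamma weights are those of the spectral measures of the tridiagonal $\beta$-ensembles [22]. Poisson levels require a diagonal force. The semi-Poisson sequence [23], with independent spacings of density $4se^{-2s}$, does not satisfy (13) for any $\beta$. A system with these statistics and a nontrivial force must either have correlations between force and levels, or fail to be regular.

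Theorem 2 concerns the time scale of the crossover. Under regularity and the clustering bound, the time-averaged friction decays on the Heisenberg scale even in the presence of such correlations. Levels coupled by the force cannot stay close over a range of $X$.

The results have three limitations. Independence and regularity are hypotheses, and they have not been verified here for any deterministic chaotic system. The conclusions concern averages over $X$, rather than a single value of it. Finally, simple spectrum was assumed, so the symplectic class is not covered.

## References

1. O. M. Auslaender and S. Fishman, *The quantum-classical crossover in the adiabatic response of chaotic systems*, arXiv:chao-dyn/9910016.
2. M. V. Berry and J. M. Robbins, *Proc. R. Soc. Lond. A* 442:659, 1993.
3. C. Jarzynski, *Phys. Rev. Lett.* 74:2937, 1995.
4. E. J. Austin and M. Wilkinson, *Nonlinearity* 5:1137, 1992.
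5. J. T. Chalker, I. V. Lerner and R. A. Smith, *Phys. Rev. Lett.* 77:554, 1996.
6. M. Serbyn and J. E. Moore, *Phys. Rev. B* 93:041424, 2016.
7. O. Bohigas, M. J. Giannoni and C. Schmit, *Phys. Rev. Lett.* 52:1, 1984.
8. M. Feingold and A. Peres, *Phys. Rev. A* 34:591, 1986.
9. L. Foini and J. Kurchan, *Phys. Rev. E* 99:042139, 2019.
10. F. J. Dyson, *J. Math. Phys.* 3:1191, 1962.
11. P. Pechukas, *Phys. Rev. Lett.* 51:943, 1983; T. Yukawa, *Phys. Rev. Lett.* 54:1883, 1985.
12. P. Braun, S. Gnutzmann, F. Haake, M. Kuś and K. Życzkowski, *Level dynamics and universality of spectral fluctuations*, arXiv:nlin/0006022.
13. B. Valkó and B. Virág, *Invent. Math.* 177:463, 2009; R. Killip and M. Stoiciu, *Duke Math. J.* 146:361, 2009.
14. D. Dereudre, A. Hardy, T. Leblé and M. Maïda, *Comm. Pure Appl. Math.* 74:172, 2021; arXiv:1809.03989.
15. T. Assiotis, *Uniqueness for DLR equations of Sine$_\beta$*, arXiv:2609.06832.
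16. S. Chabredier and T. Leblé, *DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta*, arXiv:2611.19271.
17. P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.
18. T. M. Liggett, *Ann. Probab.* 4:339, 1976.
19. L.-C. Tsai, *Probab. Theory Relat. Fields* 166:801, 2016.
20. D. Trevisan, *Electron. J. Probab.* 21, no. 22, 2016; arXiv:1507.01357.
21. T. Leblé and S. Serfaty, *Invent. Math.* 210:645, 2017.
22. I. Dumitriu and A. Edelman, *J. Math. Phys.* 43:5830, 2002.
23. E. B. Bogomolny, U. Gerland and C. Schmit, *Phys. Rev. E* 59:R1315, 1999.
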